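# Large Fleets with a Small Battery Reserve Close the Integrality Gap for Single-Parcel Delivery Robots

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-price algorithms for electric delivery vehicles rely on the linear relaxation of a set-packing model. We determine when this relaxation is accurate in the worst case. There are $m$ identical robots, $d$ interchangeable depots with linear partial recharging, and $n$ customers with arbitrary time windows, profits, and metric travel times. Suppose that each robot carries one parcel and that its battery is enlarged by a factor $1+\delta$, where $0<\delta\le1$. Then the fleet can collect a fraction $1-O((d/(\delta m))^{1/4})$ of the relaxation's value, independently of $n$ and of the time horizon. A randomized algorithm achieves this in time polynomial in the input size and $1/\delta$. The threshold is sharp: as the fleet grows, the worst-case loss vanishes if and only if $\delta m/d\to\infty$. If the charging rate is also raised by the factor $1+\delta$, then $O(d\delta^{-3}\log^3(2nd/\delta))$ additional robots remove the loss entirely. For two parcels per robot, the first bound holds with exponent $1/5$ once matching inequalities are added. For three parcels, or without the reserve, there is no approximation scheme unless P = NP, even for one depot and arbitrarily large fleets.

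**Keywords:** Integrality Gap, Column Generation, Delivery Robots, Electric Vehicle Routing, Time Windows, Multiple Depots, Approximation Scheme

## 1 Introduction

Sidewalk robots and drones deliver parcels from small urban depots. Such a vehicle carries very little, so it returns to a depot many times a day. There it takes the next parcel and may recharge. An operator has to select the customers, assign them to vehicles, and choose the depots and recharging times.

Schaudt, Clausen, and Klein [19] solve this problem exactly by branch-and-price. Some of their instances are closed at the root node, while all instances with 18 or more robots reach the time limit. This raises two questions. How far can the linear programming bound be from the optimum? Can large fleets be planned almost optimally without enumeration?

In this work, we show that large fleets make the problem easier. The reason is the feature that separates the model of [19] from ordinary vehicle routing: a robot passes a depot between any two customers. Two robots at the same depot can exchange the rest of their tours if their states of charge agree. We show that a small battery reserve creates enough such exchanges to round any fractional solution.

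Let $m$ be the number of vehicles, $d$ the number of depots, and $\delta\in(0,1]$ the relative reserve. Vehicles are identical, recharging is linear, and every depot can supply every parcel. We obtain three results.

1. For one parcel per vehicle, the worst-case loss against the linear programming bound vanishes for growing fleets exactly when $\delta m/d\to\infty$. The proof gives a randomized approximation scheme for this regime, using the reserve.
2. If the reserve also applies to the charging rate, the loss can be replaced by extra vehicles. For fixed $\delta$, their number is $d$ times a polylogarithm, independently of $m$. This is optimal up to the polylogarithm.
3. The approximation scheme extends to two parcels per vehicle. Unless P = NP, it extends neither to three parcels nor to $\delta=0$.

A reserve is natural in this model, since [19] justify linear charging by leaving part of the physical battery unused.

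Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 presents the rounding algorithm and the main theorem. Section 5 treats additional vehicles, Section 6 gives the lower bounds, and Section 7 concludes. The proofs are in the appendices.

## 2 Literature Review

Three fields are related to our question: set-packing relaxations in routing, scheduling with time windows, and vehicle sharing.

Exact methods for electric vehicle routing with time windows are based on column generation, see Desaulniers et al. [8] and Schaudt et al. [19]. Bramel and Simchi-Levi [5] prove that the relative gap of the set-covering relaxation for routing with time windows vanishes when customers are drawn from a fixed distribution. In contrast, our bounds hold for every instance. The standard worst-case argument samples tours independently and retains a fraction $1-1/e$, as in Chuzhoy et al. [7]. This fraction does not improve with the fleet size. Moreover, solving the relaxation requires pricing by orienteering with time windows, which in general has no constant-factor approximation unless P = NP, as shown by Zhao and Xiao [21].

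With one depot and an unlimited battery, the problem is weighted throughput maximization on identical machines. The closest earlier result is due to Im, Li, and Moseley [13], whose approximation ratio for that problem tends to one as $m$ grows. In that special case, their rate is better than the rate in Theorem 1. Cherniavskii et al. [6] obtain the ratio $12/11+\varepsilon$ for unit weights and any $m$. In these problems, all idle machines are interchangeable. Idle robots are not, since they differ in position and in charge. Kumar et al. [17] include recharging, but for one device and jobs that are all available at time zero.

Banerjee et al. [3] and Elmachtoub and Shi [11] give guarantees for vehicle sharing in terms of the numbers of vehicles and locations. They analyze stationary random demand without batteries, and a request cannot be moved to another time or location. We know of no earlier worst-case guarantee tending to one for arbitrary time windows together with several depots and recharging.

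Several of our tools are borrowed. Solving a relaxation by approximate separation goes back to Karmarkar and Karp [16], whose additive bound for bin packing is the model for Theorem 2. That theorem uses the method of Beck and Fiala [4], and Eisenbrand et al. [10] connect such methods with additive gaps. For two parcels, we use repeated halving [18] and the merging of matchings by Arora et al. [1]. The encoding in Theorem 4(i) follows an idea of Woeginger [20]. The main new ingredient is the coupling in Lemma 1.

## 3 Problem Description

We use the model of [19] and allow $Q$ parcels per vehicle, so that their problem is the case $Q=1$. Table 1 lists the data. All numbers and parameters are rational. Travel times between distinct locations are positive and form a metric. Driving for one time unit lowers the state of charge (SoC) by one. A vehicle may start, load, recharge, and finish at any depot, and the number of chargers is unlimited.

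| Symbol | Meaning |
|---|---|
| $n,\ d,\ m$ | numbers of customers, depots, and vehicles |
| $p_i$ | profit of customer $i$, a nonnegative integer |
| $[l_i,u_i],\ \tau_i$ | window for the start of service, and service time |
| $B,\ \alpha$ | battery capacity and charging rate |
| $\Lambda=2nd$ | bound on the number of moves in a tour |

Table 1: Notation

A *state* $(k,t,b)$ consists of a depot, a time, and an SoC. A *move* leads from $(k,t,b)$ to a state $(k',t',b')$ with $t'>t$. There are three kinds.

- A *recharge* has $k'=k$ and $b<b'\le b+\alpha(t'-t)$.
- A *transfer* drives from $k$ to $k'$.
- A *delivery* drives from $k$ to $k'$ and serves a nonempty set $e$ of at most $Q$ customers within their windows. We call $e$ its *load* and put $p_e=\sum_{i\in e}p_i$.

For transfers and deliveries, $b-b'$ is at least the driving time. Thus energy may be discarded, which does not change the feasible customer sequences. Between moves, a vehicle may wait with constant SoC. A *tour* is a sequence of moves with all SoCs in $[0,B]$. It is *elementary* if it visits no customer twice. Let $\mathrm{OPT}(m,B)$ be the largest profit of $m$ tours, where each customer counts once.

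**Observation 1.**

*(i) Adding $\zeta\ge0$ to all SoCs of a tour gives a tour for capacity $B+\zeta$.*

*(ii) Any customer visit can be removed from a tour without affecting the others.*

*(iii) A tour with $r\ge1$ deliveries can be shortened to at most $2dr$ moves with the same deliveries, starting with a full battery.*

Part (i) is immediate, and (ii) follows from the triangle inequality. For (iii), start at the first delivery and stop after the last. A vehicle that visits a depot twice between two deliveries can instead stay there and recharge, as noted in [19]. At most $d$ recharges and $d-1$ transfers then remain between two deliveries.

A *packing* is a set of pairwise disjoint loads. Let $\mathcal P_Q$ be the convex hull of the incidence vectors of packings, and let $A_{es}$ count the deliveries with load $e$ in tour $s$. A *fractional solution* is a rational, finitely supported solution of

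$$
\max\ \sum_e p_ez_e\quad\text{s.t.}\quad z_e\le\sum_sA_{es}x_s\ \ \forall e,\qquad \sum_sx_s\le m,\qquad x\ge0,\qquad z\in\mathcal P_Q. \tag{1}
$$

Let $\mathrm{LP}(m,B)$ be the optimum of (1) over elementary tours. Our rounding also accepts non-elementary tours. For $Q=1$, we have $\mathcal P_1=[0,1]^n$, and by Observation 1(ii), $\mathrm{LP}(m,B)$ is the root bound of [19]. For $Q=2$, the last condition in (1) adds the matching inequalities of Edmonds [9].

We assume $m\le n$ when solving an instance. Otherwise, every customer that can be served receives its own vehicle.

## 4 Rounding Algorithm

### 4.1 Preliminary Remarks

**Example 1.** *Two distant depots have three customers of profit one each. A single-parcel vehicle has time for any two customers of one depot, and for nothing more. For $m=3$, weight $1/2$ on each of the six pairs gives the value six. Three vehicles serve only five customers.*

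Repeating this example at many depots shows that a large fleet alone does not close the gap. Even with many vehicles per depot, two difficulties remain. First, independently sampled tours serve some customers twice and miss others. Second, exchanges between vehicles with nearly equal SoCs cause errors that accumulate over time.

We resolve the second difficulty by adding a random offset to the SoC of every tour and parking spare vehicles at all SoC values. Every exchange is then exact.

For the first difficulty, we split the fleet into *squads*. A squad is large enough to have a predictable number of vehicles available for each delivery. It is also small enough to serve any given customer only rarely. The squads can therefore be coordinated to divide the customers among themselves, while the vehicles within each squad remain independent.

### 4.2 Rounding by Squads

In the following lemma, deliveries in different tours, or at different positions of a tour, are different objects. A delivery is *performed* if a new tour contains a copy of it with the same times and shifted SoCs. Different deliveries have different copies.

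**Lemma 1.** *Let $\varepsilon\in(0,1/5]$, $\Delta>0$, and let $h\ge1$ be an integer. Consider finitely many tours $s$ for capacity $B$, with weights $x_s>0$ of sum at most $m$. Let $S_1,S_2,\dots$ be independent random subsets of pairwise disjoint sets of their deliveries, with $|S_j|\le h$. Put $S=\bigcup_jS_j$. Suppose that $r_a:=\Pr[a\in S]\le x_s$ for each delivery $a$ of each tour $s$, and that*

$$m\ \ge\ h\,d\,(1+B/\Delta)\,\varepsilon^{-4}.$$

*Then $S$ can be generated jointly with $m$ tours for capacity $B+\Delta$ such that*

$$\Pr[a\in S\text{ and }a\text{ is performed}]\ \ge\ (1-5\varepsilon)\,r_a\qquad\text{for every delivery }a.$$

*If the distributions of the $S_j$ are listed explicitly, this takes expected time polynomial in the input size and $m$.*

The algorithm uses the parameters

$$K=h/\varepsilon^3,\qquad M=(1+\varepsilon)m,\qquad q=\lceil\varepsilon m/h\rceil,\qquad R=\lfloor m/q\rfloor,\qquad\lambda=q/M.$$

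Choose $\eta>0$ such that $B$, $\Delta$, and the SoCs of all states in the given tours are multiples of $\eta$. Let $Z=\{0,\eta,\dots,\Delta\}$. A vehicle always follows one of the following *tracks*.

- The *tour track* $(s,\zeta)$, for $\zeta\in Z$, follows $s$ with all SoCs raised by $\zeta$. Its weight is $x_s/|Z|$.
- The *parking track* $(k,b)$, for $b\in\{0,\eta,\dots,B+\Delta\}$, waits at depot $k$ with SoC $b$. Its weight is $K/|Z|$.

The total weight is at most $m+Kd(1+B/\Delta)\le M$. One dummy track, whose vehicles stay idle, raises it to exactly $M$.

> **Algorithm 1: Routing one squad of $q$ vehicles**
>
> 1. Each vehicle independently chooses a track, with probability proportional to the weights.
> 2. For each delivery $a$, in order of departure time:
>    - Let $s$ be the tour of $a$, and let $(k,t,b)$ be its initial state.
>    - The *pool* of $a$ consists of the vehicles on $(s,\zeta)$ or $(k,b+\zeta)$ for some $\zeta\in Z$.
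>    - Each vehicle of the pool independently continues on $(s,\zeta)$ with probability $x_s/(x_s+K)$, and otherwise on $(k,b+\zeta)$.

We run Algorithm 1 for $R$ squads with coupled random choices. The coupling and the proof of Lemma 1 are given in Appendix A.

### 4.3 Pricing and the Main Theorem

Since Lemma 1 accepts non-elementary tours, the hard pricing problem of [19] can be avoided.

**Lemma 2.** *Let $Q\le2$ and $\delta\in(0,1]$. In time polynomial in the input size and $1/\delta$, one can compute a fractional solution for $m+1$ vehicles and capacity $(1+\delta)B$ with value at least $\mathrm{LP}(m,B)-1/(m+1)$. Its tours have at most $\Lambda$ moves, and $z$ is given as a convex combination of packings.*

The proof is in Appendix B. The two lemmas lead to the main result.

**Theorem 1.** *Let $Q\in\{1,2\}$ and $\delta\in(0,1]$. Every instance satisfies*

$$
\mathrm{OPT}(m,(1+\delta)B)\ \ge\ \Big(1-O\Big(\big(\tfrac{d}{\delta m}\big)^{1/(Q+3)}\Big)\Big)\,\mathrm{LP}(m,B), \tag{2}
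$$

*with an absolute constant and an unchanged charging rate. A solution whose expected profit satisfies (2) can be computed in expected time polynomial in the input size and $1/\delta$.*

The gap without any reserve is also small for most battery capacities.

**Corollary 1.** *If $Q=1$, $\varepsilon\in(0,1/5]$, and $m\ge2d/\varepsilon^5$, then*

$$\frac1B\int_0^B\big(\mathrm{LP}(m,\beta)-\mathrm{OPT}(m,\beta)\big)\,d\beta\ \le\ 6\varepsilon\,\mathrm{LP}(m,B).$$

Both statements are proven in Appendix C.

## 5 Rounding with Additional Vehicles

An operator who must serve every customer would rather add vehicles than lose profit. In this section, we raise both $B$ and $\alpha$ by the factor $1+\delta$. This is equivalent to dividing the energy consumption by $1+\delta$.

**Theorem 2.** *Let $Q=1$ and $\delta\in(0,1]$. In every instance,*

$$m+O\big(d\,\delta^{-3}\log^3(2nd/\delta)\big)$$

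*vehicles with capacity $(1+\delta)B$ and rate $(1+\delta)\alpha$ can collect at least $\mathrm{LP}(m,B)$. Tours for such a fleet with profit at least $\mathrm{OPT}(m,B)$ can be computed in expected time polynomial in the input size and $1/\delta$.*

With unit profits, Theorem 2 gives an additive bound for fleet minimization: if the relaxation serves all customers, so does the enlarged fleet.

The proof, in Appendix D, replaces the SoC by a coarse level that changes randomly. It then rounds the flow between pairs of a depot and a level. Finally, it biases the level changes slightly, so that no pair runs out of vehicles and no vehicle runs out of energy.

## 6 Worst-Case Instances

The first lower bound shows that $d/\delta$ is the right parameter.

**Theorem 3.** *Let $m\ge3$, $\delta\in(0,1]$, and $d/\delta\ge160$. There is an instance with $Q=1$ and $\mathrm{LP}(m,B)=3m$ in which, for every integer $m^+\ge0$, any $m+m^+$ vehicles with capacity $(1+\delta)B$ and rate $(1+\delta)\alpha$ collect at most*

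$$3m+2m^+-\min\{m,\,d/\delta\}/320.$$

Take $m^+=0$. Together with Theorem 1, this shows that for $Q=1$ and $m\to\infty$, the worst-case relative loss tends to zero if and only if $\delta m/d\to\infty$. Theorem 3 also shows that $\Omega(d/\delta)$ additional vehicles are needed in Theorem 2.

The second lower bound shows that the other two assumptions of Theorem 1 are needed.

**Theorem 4.** *There is an $\varepsilon_0>0$ such that, for every fixed $m_0$, it is NP-hard to collect $(1-\varepsilon_0)\mathrm{OPT}(m,B)$ in instances with one depot, unit profits, and $m\ge m_0$, in each of the following cases:*

*(i) $Q=1$, and neither $B$ nor $\alpha$ is enlarged;*

*(ii) $Q=3$, even if the battery may be enlarged arbitrarily.*

Both theorems are proven in Appendix E.

## 7 Conclusion

For single-parcel vehicles with a battery reserve $\delta$, the accuracy of the set-packing relaxation is governed by $\delta m/d$. When this ratio is large, near-optimal plans can be computed efficiently for arbitrary metrics, time windows, and horizons. The same holds for two parcels, but not for three unless P = NP.

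The bounds are asymptotic, and their constants are too large to predict the gaps observed in [19]. For $Q=1$ and $d\le\delta m$, the exact rate remains open between $d/(\delta m)$ and its fourth root. It is also open whether Theorem 2 holds without faster charging, and how the results change when chargers are scarce.

## Appendix A: Proof of Lemma 1

The assumption on $m$ gives $\varepsilon^2m/h\ge1$, so $\varepsilon m/h\le q\le(1+\varepsilon)\varepsilon m/h$. Moreover, $m\ge Rq\ge m-q+1\ge(1-\varepsilon)m$. It follows that

$$
\lambda\le\frac\varepsilon h,\qquad\frac1{2\sqrt{\lambda K}}\le\varepsilon,\qquad1-2\varepsilon\le R\lambda\le1,\qquad R\ge h. \tag{3}
$$

**Claim 1.** *Every vehicle in Algorithm 1 drives a tour for capacity $B+\Delta$. The pool size $N_a$ of a delivery $a$ of tour $s$ is binomially distributed with mean $\lambda(x_s+K)$.*

*Proof.* At time $t$, the tracks $(s,\zeta)$ and $(k,b+\zeta)$ are in the same state. Hence changing between them is feasible.

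The vehicles perform independent Markov chains on the tracks. A step redistributes the probability within each pair $\{(s,\zeta),(k,b+\zeta)\}$ in proportion to the two weights. Thus each vehicle always has its initial distribution. The tracks of the pool have total weight $x_s+K$, so each of the $q$ vehicles is in the pool with probability $(x_s+K)/M$. □

Given the past, the squad performs $a$ with probability

$$\pi_a=1-\Big(1-\frac{x_s}{x_s+K}\Big)^{N_a}.$$

We implement the step for $a$ with a number $U_a\in[0,1)$. If $U_a<\pi_a$, we draw the choices of the pool conditioned on at least one vehicle performing $a$. Otherwise, the whole pool parks.

Suppose that the $U_a$ are independent, uniform, and independent of the other random numbers used by the squad. Then this is an exact implementation of Algorithm 1, and $U_a$ is independent of $N_a$. We say that the squad *requests* $a$ if $U_a<\lambda r_a$.

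**Claim 2.** *The probability that the squad requests $a$ but does not perform it is at most $2\varepsilon\lambda r_a$.*

*Proof.* Put $\rho=\min\{1,N_a/\mathbb EN_a\}$. By Claim 1, $\operatorname{Var}N_a\le\mathbb EN_a$ and $\mathbb EN_a\ge\lambda K$. Therefore,

$$\mathbb E[1-\rho]=\tfrac12\,\mathbb E\big|N_a/\mathbb EN_a-1\big|\le\frac1{2\sqrt{\lambda K}}\le\varepsilon.$$

Since $r_a\le x_s$, we have

$$\pi_a\ge1-\exp\big(-\lambda x_sN_a/\mathbb EN_a\big)\ge1-\exp(-\lambda r_a\rho)\ge\lambda r_a\rho-(\lambda r_a)^2/2.$$

The probability in question equals $\mathbb E\max\{0,\lambda r_a-\pi_a\}$. This is at most $\lambda r_a(\varepsilon+\lambda/2)\le2\varepsilon\lambda r_a$. □

**Claim 3.** *One can generate $S$, a partial assignment of its elements to squads, and the numbers $U_a$ of all $R$ squads, such that:*

*(i) within each squad, the $U_a$ are independent and uniform;*

*(ii) a squad requests every delivery assigned to it;*

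*(iii) delivery $a$ is assigned to a given squad with probability $(1-\varepsilon)\lambda r_a$.*

*Proof.* Let $\bar S_j$ be the ground set of $S_j$. Let $\mu_j$ be the distribution on subsets of $\bar S_j$ that includes each $a$ independently with probability $\lambda r_a$. Since $\sum_{a\in\bar S_j}r_a=\mathbb E|S_j|\le h$, (3) gives

$$\mu_j(\{a\})\ge\lambda r_a(1-\lambda h)\ge(1-\varepsilon)\lambda r_a.$$

Subtract $(1-\varepsilon)\lambda r_a$ from the mass of each singleton $\{a\}$, and normalize the remainder to a distribution $\mu'_j$.

Independently for each $j$, draw $S_j$. With probability $(1-\varepsilon)R\lambda$, assign its elements to distinct squads by a uniformly random injection. Otherwise, assign none of them. This is possible by (3), and it gives (iii).

A squad that is assigned $a\in S_j$ receives the set $\{a\}$. Every other squad receives a set drawn from $\mu'_j$. For a fixed squad, the received set has distribution exactly $\mu_j$, and the sets for different $j$ are independent.

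Finally, draw the squad's numbers independently given these sets. Take $U_a$ uniform on $[0,\lambda r_a)$ if $a$ is in a received set, and uniform on $[\lambda r_a,1)$ otherwise. This gives (i) and (ii). □

*Proof of Lemma 1.* Run each squad with the numbers from Claim 3 and otherwise fresh randomness. By Claim 3(i), Claims 1 and 2 apply to each squad. The $R$ events that $a$ is assigned to a particular squad are disjoint, and each implies $a\in S$. Hence

$$\Pr[a\in S\text{ and }a\text{ is performed}]\ge R\big((1-\varepsilon)\lambda r_a-2\varepsilon\lambda r_a\big)\ge(1-2\varepsilon)(1-3\varepsilon)r_a\ge(1-5\varepsilon)r_a.$$

At most $Rq\le m$ vehicles are used. Only these vehicles are simulated, so the tracks need not be listed. All probabilities are rationals of polynomial size, and $\mu_j'$ can be sampled by rejection from $\mu_j$. □

## Appendix B: Proof of Lemma 2

Put $\eta=B/(\Lambda\lceil1/\delta\rceil)$. A *grid tour* is a tour for capacity $B+\Lambda\eta\le(1+\delta)B$ that has at most $\Lambda$ moves and whose SoCs are multiples of $\eta$.

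Every elementary tour for capacity $B$ yields a grid tour with the same loads. To see this, apply Observation 1(iii), start with SoC $B+\Lambda\eta$, and round every SoC change down to a multiple of $\eta$. Recharges that become zero are omitted. Each new SoC exceeds the old one by an amount in $[0,\Lambda\eta]$.

**Claim 4.** *Given $w_e\ge0$, put $w(s)=\sum_eA_{es}w_e$. In polynomial time, one can find a grid tour whose weight is at least $m/(m+1)$ times the maximum over all grid tours.*

*Proof.* Let $w^*$ be the largest weight of a load that occurs in a grid tour. It is found by checking tours with one move, and we may assume $w^*>0$. Round the weights down to multiples of $w^*/(\Lambda(m+1))$. Each tour loses at most $w^*/(m+1)$.

For each number of moves, depot, SoC, and rounded total weight, compute the earliest time at which this combination is reachable. Since waiting is allowed, the earliest time dominates all later ones. There are polynomially many combinations and transitions. □

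Write $z$ in (1) as a convex combination of packings $P$. The dual program minimizes $m\mu+\nu$ over $w,\mu,\nu\ge0$, subject to

$$\mu\ge w(s)\quad\forall s,\qquad\qquad\nu\ge\sum_{e\in P}(p_e-w_e)\quad\forall P.$$

For a number $v$, apply the ellipsoid method [12] to these constraints for grid tours, together with $(m+1)\mu+\nu\le v$. Packing constraints are separated exactly by maximum-weight matching [9], with a one-customer load represented by a pendant edge. Of the tour constraints, we test only the one returned by Claim 4.

If a point passes all tests, then $(w,\mu(m+1)/m,\nu)$ is dual feasible, and hence $\mathrm{LP}(m,B)\le v$. Otherwise, the method ends with polynomially many constraints that are jointly infeasible. By duality, their tours and packings support a fractional solution for $m+1$ vehicles with value greater than $v$. Binary search on $v\in[-1,\sum_ip_i]$, to precision $1/(m+1)$, proves the lemma. □

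## Appendix C: Proofs of Theorem 1 and Corollary 1

Let $\varepsilon\in(0,1/5]$, and let $(x,z)$ be a fractional solution for $m$ vehicles and capacity $B$.

**Claim 5.** *If $Q=1$ and $m\ge d(1+B/\Delta)/\varepsilon^4$, then $(x,z)$ can be rounded to $m$ tours for capacity $B+\Delta$ that retain a fraction $1-5\varepsilon$ of its value in expectation.*

*Proof.* For a customer $i$ with $z_i>0$, put $y_i=\sum_sA_{is}x_s\ge z_i$. Let $S_i$ contain at most one delivery to $i$, where a delivery of tour $s$ is chosen with probability $x_sz_i/y_i$. These probabilities sum to $z_i\le1$. By Lemma 1 with $h=1$, customer $i$ is served with probability at least $(1-5\varepsilon)z_i$. Repeated visits are removed by Observation 1(ii). □

**Claim 6.** *If $Q=2$ and $m\ge84d/(\delta\varepsilon^5)$, then $(x,z)$ can be rounded to $m$ tours for capacity $(1+\delta)B$ that retain a fraction $1-61\varepsilon$ of its value in expectation.*

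*Proof.* A *$j$-plan* consists of at most $2^jm$ tours, $2^j$ packings, and an injection that maps each occurrence of a load in the packings to a delivery with that load. Its value is the total profit of the packings divided by $2^j$. A $0$-plan is an integer solution.

We first construct an $L$-plan. Write $z=\sum_P\xi_P\mathbf 1_P$. Take $\lfloor2^Lx_s\rfloor$ copies of each tour and $\lfloor2^L\xi_P\rfloor$ copies of each packing. Fill up with empty packings, and delete the load occurrences for which no delivery is left.

Compared with $2^Lz$, we lose at most $n$ occurrences per packing in the support of $\xi$, and one per delivery in the support of $x$. We may assume that the value of $(x,z)$ is at least $p_e$ whenever $z_e>0$, since otherwise one tour suffices. Hence, for some $2^L$ polynomial in the size of the solution and $1/\varepsilon$, the $L$-plan retains a fraction $1-\varepsilon$ of the value.

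Next, we turn a $(j+1)$-plan into a $j$-plan, for $j=L-1,\dots,0$. Put

$$\varepsilon_j=(9/10)^j\varepsilon,\qquad\Delta_j=(9/10)^j\delta B/10.$$

The step will add $\Delta_j$ to the capacity. Since $\sum_j\Delta_j\le\delta B$, the capacity never exceeds $(1+\delta)B\le2B$.

Arrange the packings in pairs. Within a pair, join two load occurrences if they share a customer. This graph is bipartite and has maximum degree two, so its components are paths and cycles. Divide each component into consecutive stretches of $\lceil1/\varepsilon_j\rceil$ nodes and one shorter remainder. Delete a least profitable node from each full stretch. This loses at most a fraction $\varepsilon_j$ of the profit. The remaining components have at most $h=3\lceil1/\varepsilon_j\rceil\le4/\varepsilon_j$ nodes.

For each remaining component, a fair coin selects one of its two sides. The selected sides within a pair form a packing. Apply Lemma 1 with $2^jm$ vehicles, weight $1/2$ on every tour, and one random set per component, consisting of the deliveries of the selected side. Its condition holds because $(10/9)^6<2$ and

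$$hd\,(1+2B/\Delta_j)\,\varepsilon_j^{-4}\le\frac{84d}{\delta\varepsilon^5}\Big(\frac{10}9\Big)^{6j}\le2^jm.$$

Keep the selected loads whose deliveries are performed. The result is a $j$-plan, and in expectation it retains a fraction $(1-\varepsilon_j)(1-5\varepsilon_j)\ge1-6\varepsilon_j$ of the value. The total relative loss is at most $\varepsilon+6\sum_j\varepsilon_j\le61\varepsilon$.

After each step, we remove unused deliveries and shorten the tours by Observation 1. All plans then have polynomial size. □

*Proof of Theorem 1.* Apply Claim 5 with $\Delta=\delta B$, or Claim 6, to an optimal solution of (1). Choose $\varepsilon$ of order $(d/(\delta m))^{1/(Q+3)}$. If this requires $\varepsilon>1/5$, then (2) is trivial for a suitable constant.

For the algorithm, apply Lemma 2 with $\delta/3$, scale the solution by $m/(m+1)$, and round it with reserve $\delta/3$. The final capacity is $(1+\delta/3)^2B\le(1+\delta)B$. Since profits are integers, $\mathrm{LP}(m,B)$ is zero or at least one. The additional relative loss is therefore $O(1/m)$, which is absorbed in (2). □

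*Proof of Corollary 1.* Claim 5 with $\Delta=\varepsilon B$ gives $\mathrm{OPT}(m,\beta+\varepsilon B)\ge(1-5\varepsilon)\mathrm{LP}(m,\beta)$ for rational $\beta\le B$. Both sides are nondecreasing step functions of $\beta$. Thus

$$\int_0^B\mathrm{OPT}(m,\beta)\,d\beta\ge(1-5\varepsilon)\int_0^{(1-\varepsilon)B}\mathrm{LP}(m,\beta)\,d\beta\ge\int_0^B\mathrm{LP}(m,\beta)\,d\beta-6\varepsilon B\,\mathrm{LP}(m,B).\qquad\square$$

## Appendix D: Proof of Theorem 2

We round an arbitrary fractional solution $(x,z)$ whose tours have at most $\Lambda$ moves. By Carathéodory's theorem, we may assume that it uses at most $n+1$ tours. Put

$$\theta=\delta/9,\qquad N=2nd/\delta,\qquad W=\lceil\gamma\theta^{-1}\ln N\rceil,$$

where $\gamma$ is a large absolute constant. Rescale the unit of the SoC so that $B=\lceil W/\theta\rceil$, and put $H=B+W$. A *cell* is a pair of a depot and a *level* in $\{0,\dots,H\}$.

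For a move with SoC change $v$, define

$$f=v-\lfloor v\rfloor,\qquad\sigma=f(1-f),\qquad\pi=f+\theta\sigma.$$

We have $\sigma\le\min\{f,1-f\}\le|v|$. The numbers $f$, $\pi$, and $f+2\theta\sigma$ lie in $[0,1]$. A Bernoulli variable with one of these means has variance at most $2\sigma$.

**Claim 7.** *Let $Y_1,\dots,Y_T\in[-1,1]$ be martingale differences. Suppose that $Y_j$ has conditional variance at most $2\sigma_j$, where $\sigma_j$ is determined by the past. With probability at least $1-2T^2N^{-\gamma/2}$, every block of consecutive indices satisfies $\sum(Y_j-\theta\sigma_j)<W-1$.*

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional mean of $\exp(\frac\theta2(Y_j-\theta\sigma_j))$ is at most one. By Markov's inequality, a fixed block fails with probability at most $e^{-\theta(W-1)/2}\le2N^{-\gamma/2}$. There are at most $T^2$ blocks. □

The number and the length of the sequences used below are $(\gamma N)^{O(1)}$, with an absolute exponent. We fix $\gamma$ so large that their total failure probability is at most $1/(m+1)$.

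**Step 1: A flow on cells.** Follow a tour $s$, starting at level $H$. Before a move from level $\ell$, stop if $\ell+\lfloor v\rfloor<0$. Otherwise, go to level $\min\{H,\ell+\lfloor v\rfloor+\xi\}$, where the variables $\xi$ are independent and Bernoulli with mean $\pi$.

Suppose that the process stops. Consider the moves since its last visit to level $H$, including the move at which it stops. They satisfy $H+\sum(\lfloor v\rfloor+\xi)\le0$. Feasibility of $s$ gives $\sum v\ge-B$. Hence

$$\sum\big((\pi-\xi)-\theta\sigma\big)=\sum(f-\xi)\ge W.$$

By Claim 7, the process stops with probability at most $1/(m+1)$.

An *option* $o$ is a move of a tour $s$ together with an initial level $\ell$ such that $\ell+\lfloor v\rfloor\ge0$. Let $\varphi_o$ be $x_s(m+1)/m$ times the probability that the process makes this move from level $\ell$. The options that deliver to customer $i$ have total value at least $z_i$. Split each of them into a *marked* and an unmarked copy, such that the marked copies have total value $z_i$.

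An option from depot $k$ to depot $k'$ has two events. Its departure removes $\varphi_o$ from the stock of cell $(k,\ell)$. Its arrival adds $(1-\pi)\varphi_o$ to $(k',\ell^-)$ and $\pi\varphi_o$ to $(k',\ell^+)$, where

$$\ell^-=\min\{H,\ell+\lfloor v\rfloor\},\qquad\ell^+=\min\{H,\ell+\lfloor v\rfloor+1\}.$$

List all events by time, with arrivals first in case of ties. Initially, each tour contributes $x_s(m+1)/m$ to level $H$ of its first depot. After any event, the stock of a cell is a weighted sum of probabilities of being in that cell, so it is nonnegative.

**Step 2: An integral flow.** Let $T$ be the number of events, and put $\kappa=1+\lceil\log_2T\rceil=O(\log N)$.

**Claim 8.** *Each $\varphi_o$ can be rounded up or down such that every customer has at most one marked unit, the marked profit does not decrease, and every stock changes by at most $4\kappa^2$ after every event.*

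*Proof.* For each customer, add a slack variable of value $1-z_i$, so that its marked variables and its slack sum to one. For each cell and each dyadic block of the event list, form a *row*: the linear function of $\varphi$ that gives the effect of the block on the cell. The absolute coefficients of one variable sum to at most $2\kappa$ over all rows.

Suppose that $F>0$ variables are not integral. Call a row *active* if its absolute coefficients on these variables sum to more than $4\kappa$. Fewer than $F/2$ rows are active. The customer equations have disjoint variables, and an equation with a non-integral variable has at least two. Hence at most $F/2$ equations are involved.

It follows that some nonzero change of the non-integral variables preserves all active rows and all equations. Choose its sign so that the profit does not decrease, and move until another variable is integral. Repeat until $F=0$.

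A row changes only after it has become inactive, and then by at most $4\kappa$ in total. Every prefix of the event list is a disjoint union of at most $\kappa$ dyadic blocks. □

**Step 3: Execution.** Call each unit of the rounded flow a *run*. Place in each cell its initial stock, rounded up, and $4\kappa^2+2W$ further vehicles. The levels are only labels, and every vehicle starts fully charged. The number of vehicles is at most

$$m+1+d+d(H+1)(4\kappa^2+2W)=m+O(d\delta^{-3}\log^3N).$$

Process the events in order, one run at a time. A departing run takes the vehicle of smallest index in its cell, if there is one. Each cell has a counter $\Gamma$, initially zero. When a run arrives, draw a Bernoulli variable $\xi$ with mean

$$\pi-\theta\sigma\ \text{ if }\Gamma(k',\ell^-)>0,\qquad\pi+\theta\sigma\ \text{ otherwise}.$$

Add $\xi-\pi$ to this counter. The vehicle enters level $\ell^+$ if $\xi=1$, and level $\ell^-$ otherwise.

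**Claim 9.** *With probability at least $1/2$, every run finds a vehicle, and the runs of every vehicle are feasible for capacity $(1+\delta)B$ and rate $(1+\delta)\alpha$.*

*Proof.* Fix a counter. Multiply each of its increments by $1$ if the counter was positive, and by $-1$ otherwise. The resulting terms have the form $Y-\theta\sigma$ of Claim 7. A step that changes this sign ends in $[-1,1]$. Hence the conclusion of Claim 7 implies $|\Gamma|\le W$ at all times.

Apart from the added vehicles, the number of vehicles in cell $(k,\ell)$ differs from its rounded stock by $\Gamma(k,\ell-1)-\Gamma(k,\ell)$. Here the first term is omitted for $\ell=0$, and the second for $\ell=H$. By Claim 8, the number of vehicles never becomes negative. Thus every run finds a vehicle.

Now fix a vehicle. Whether an arriving run belongs to it is determined by earlier draws. The conditional mean of $\xi$ is at most $f+2\theta\sigma$. By Claim 7, every block of consecutive runs of the vehicle satisfies

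$$\sum(\xi-f)\le W+3\theta\sum\sigma.$$

Let $E^-$ be the total consumption and $E^+$ the total recharge of the block, at the original rate. A run changes the level by at most $v+\xi-f$, and the block changes it by at least $-H$. Since $\sigma\le|v|$,

$$-H\le E^+-E^-+W+3\theta(E^++E^-).$$

We have $H+W\le(1+3\theta)B$ and $(1+3\theta)/(1-3\theta)\le1+\delta$. It follows that

$$E^-\le(1+\delta)(B+E^+). \tag{4}$$

Let the vehicle gain $(1+\delta)v$ in each recharge, or stop charging when it is full. Apply (4) to the runs since the battery was last full. The SoC after these runs is $(1+\delta)(B+E^+)-E^-\ge0$. □

*Proof of Theorem 2.* Apply the three steps to an optimal solution of (1), shortened by Observation 1(iii), and remove the unmarked visits. The profit is at least $\mathrm{LP}(m,B)$.

For the algorithm, apply Lemma 2 and then the three steps, both with $\delta/3$. Repeat Step 3 until it succeeds. The profit is an integer greater than $\mathrm{OPT}(m,B)-1$. □

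## Appendix E: Proofs of Theorems 3 and 4

In the instances with $Q=1$, each customer $i$ is a leaf attached to a home depot by an edge of length $c_i$, and travel times are shortest-path distances. We describe a customer by its round trip from home. The *energy* of the trip is $2c_i$, its *duration* is $2c_i+\tau_i$, and its *departure* is the start of service minus $c_i$.

*Proof of Theorem 3.* Put $G=\max\{1,\lfloor1/(40\delta)\rfloor\}\ge1/(80\delta)$, $B=18G$, and $\alpha=1/(200G)$. The depots have pairwise distance $B$. All profits are one, and we shift the clock to start at $-9G$. For each depot and each $j\in\{1,\dots,G\}$, there is a *group* with two types of customers.

| Type | Energy | Duration | Departure |
|---|---|---|---|
| ordinary | $6G-j$ | $8G+2j$ | in $[-8G-j,\ j]$ |
| final | $6G+2j$ | $8G$ | at $8G+3j$ |

Two ordinary customers and one final customer of the same group form a tour. Their departures are $-8G-j$, $j$, and $8G+3j$, and their total energy is $B$.

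We show that no other tour serves three or more customers, even with the enlarged capacity and rate. An ordinary trip of index $j$ ends at time $j$ or later. A second ordinary trip therefore ends after $8G$, which excludes a third. No trip can follow a final trip. Thus the tour consists of ordinary trips with indices $j_1,j_2$ and a final trip with index $j_3$.

The gaps between these trips are shorter than $B$, so they have the same home depot. The departure times require $j_1\le j_2$ and $j_1+2j_2\le3j_3$. Hence $2j_3\ge j_1+j_2$, with equality only if the three indices agree.

If they do not agree, then $G\ge2$, and the tour needs energy at least $B+2j_3-j_1-j_2\ge B+1$. However, $\delta B\le18/40$, and recharging before the last service gains at most $2\alpha\cdot28G=0.28$. So the tour is infeasible.

Now use $g=2\min\{\lfloor dG/2\rfloor,\lfloor m/3\rfloor\}$ of the groups. The assumptions imply $dG\ge2$ and $g\ge\min\{m,d/\delta\}/160$. Give each used group three ordinary and two final customers. With $m'=m-3g/2$, add $2m'$ ordinary and $m'$ final customers to one of them.

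In each used group, the five original customers form six tours of three customers. Give these tours weight $1/4$ each, and cover the added customers by $m'$ tours of weight one. No customer is covered more than once, and the total weight is $m$. Hence $\mathrm{LP}(m,B)=3m$.

On the other hand, there are at most $g+m'=m-g/2$ disjoint tours with three customers. Thus $m+m^+$ vehicles serve at most $2(m+m^+)+m-g/2$ customers. □

*Proof of Theorem 4.* We use two packing problems: maximum three-dimensional matching, and finding the maximum number of vertex-disjoint three-vertex paths in a graph. Both are MAX SNP-hard [14, 15]. Hence each is NP-hard to approximate within some constant factor below one [2].

We construct instances in which a tour serves at most $r$ customers, and exactly $r$ if and only if they represent one object of the packing problem. Let $\mu$ be the optimum of that problem. For $m=\mu$, we have $\mathrm{OPT}(m,B)=r\mu$. A solution with profit at least $(1-\varepsilon_0)r\mu$ then contains at least $(1-r\varepsilon_0)\mu$ disjoint objects. We try every $m$ between $m_0$ and $n$, and handle $\mu<m_0$ by enumeration. It remains to give the constructions.

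(i) Number the elements of the matching instance. Create a customer with $v=5^i$ for each element $i$, and a customer with $v=-(5^i+5^j+5^k)$ for each triple $\{i,j,k\}$. Let $V=\max|v|$. A customer has energy $3V-2v$ and duration $6V+v$. The windows require every trip to lie within $[0,24V]$. Put $B=12V$ and $\alpha=1$.

Five trips take at least $25V$ and are infeasible. Four trips whose numbers sum to $\Sigma$ take time $24V+\Sigma$ and need recharging time at least $\max\{0,-2\Sigma\}$. They are therefore feasible exactly if $\Sigma=0$.

Suppose that $\Sigma=0$ and that $t$ of the four customers are triples. No carries occur in base five, so counting digits gives $3t=4-t$. Thus $t=1$, and the other three customers are the elements of that triple. This gives $r=4$.

(ii) Create a customer for each vertex, at distance two from the depot. Two customers have distance one if they are adjacent, and two otherwise. All windows are $[2,4]$, service times are zero, and $B=6$. Whatever its battery, a vehicle makes at most one delivery. It can serve three customers exactly if they form a path. This gives $r=3$. □

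## References

[1] S. Arora, A. Frieze, and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming*, 92:1–36, 2002.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45:501–555, 1998.

[3] S. Banerjee, D. Freund, and T. Lykouris. Pricing and optimization in shared vehicle systems: An approximation framework. *Operations Research*, 70:1783–1805, 2022.

[4] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

[5] J. Bramel and D. Simchi-Levi. On the effectiveness of set covering formulations for the vehicle routing problem with time windows. *Operations Research*, 45:295–301, 1997.

[6] M. Cherniavskii, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov, and A. Shekhovtsov. A $(12/11+\varepsilon)$-approximation for nonpreemptive throughput maximization. arXiv:2611.24201, 2026.

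[7] J. Chuzhoy, R. Ostrovsky, and Y. Rabani. Approximation algorithms for the job interval selection problem and related scheduling problems. *Mathematics of Operations Research*, 31:730–738, 2006.

[8] G. Desaulniers, F. Errico, S. Irnich, and M. Schneider. Exact algorithms for electric vehicle-routing problems with time windows. *Operations Research*, 64:1388–1405, 2016.

[9] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B:125–130, 1965.

[10] F. Eisenbrand, D. Pálvölgyi, and T. Rothvoß. Bin packing via discrepancy of permutations. arXiv:1007.2170, 2010.

[11] A. N. Elmachtoub and J. Shi. Tight guarantees for static policies in vehicle sharing networks. arXiv:2610.13089, 2026.

[12] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] S. Im, S. Li, and B. Moseley. Breaking $1-1/e$ barrier for nonpreemptive throughput maximization. *SIAM Journal on Discrete Mathematics*, 34:1649–1669, 2020.

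[14] V. Kann. Maximum bounded 3-dimensional matching is MAX SNP-complete. *Information Processing Letters*, 37:27–35, 1991.

[15] V. Kann. Maximum bounded H-matching is MAX SNP-complete. *Information Processing Letters*, 49:309–318, 1994.

[16] N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In *Proceedings of FOCS*, pages 312–320, 1982.

[17] R. Kumar, N. Nasiri, J. Paul, and S. Gopalakrishnan. Job scheduling with battery recharging constraints. arXiv:2610.02447, 2026.

[18] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7:151–160, 1986.

[19] S. Schaudt, U. Clausen, and N. Klein. A branch-and-price algorithm for optimal routing of delivery robots. Preprint, April 2022.

[20] G. J. Woeginger. There is no asymptotic PTAS for two-dimensional vector packing. *Information Processing Letters*, 64:293–297, 1997.

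[21] J. Zhao and M. Xiao. Directed $k$-tour, $k$-stroll, and orienteering: Constant-factor approximations and the effect of time windows. arXiv:2612.20885, 2026.
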